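# Quadratic Optimal Control of Linear Complementarity Systems: An elementary proof of the first-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vieira, Brogliato and Prieur showed that a normal local minimizer of a quadratic cost along a linear complementarity system (LCS) solves a larger LCS and satisfies a Weierstrass condition. They assume a compactness condition, and that the control enters the complementarity relation through an invertible matrix. Their proof rests on the nonsmooth theory of mixed constraints. We give a self-contained proof, made of a linear feedback, an integration by parts and a short lemma proved by summing a geometric series. It needs only finiteness of the cost in place of compactness. When the optimal control is bounded, it also shows that the scalar multiplier in the conditions can be taken constant.

## 1 Introduction

We consider the problem

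$$\min\ J(x,u,v)=\int_0^T\left(x(t)^\intercal Qx(t)+u(t)^\intercal Uu(t)\right)dt, \tag{1}$$

$$\text{subject to}\ \begin{cases}\dot x=Ax+Bv+Fu,\\ w=Cx+Dv+Eu,\\ 0\le v\perp w\ge 0,\\ Mx(0)+Nx(T)=x_b.\end{cases} \tag{2}$$

Here $T>0$, $x(t)\in\mathbb R^n$, $u(t),v(t),w(t)\in\mathbb R^m$ and $x_b\in\mathbb R^{2n}$. The matrices are constant, $Q$ is symmetric positive semidefinite, and $U$ is symmetric positive definite.

The main theorem of Vieira, Brogliato and Prieur [12, Theorem 2] gives necessary conditions for (1)(2) in the normal case, when $E$ is invertible. These conditions form an LCS in which no active index set appears. The proof in [12], the only one known to us, verifies an error bound, a bounded slope condition and a constraint qualification, applies two theorems of Guo and Ye [8], and then makes a measurable selection. The results of [8] build on those of Clarke and de Pinho for mixed constraints [4], which in turn use Clarke's conditions for differential inclusions [3].

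A shorter route would be to remove the state from the constraint by a change of control, a classical device for regular mixed constraints (see [9]), and then to quote Pontryagin's principle. This would leave the real difficulty inside the quoted theorem: a measurable control must be varied in a nonconvex set while the boundary condition is met exactly. Proofs of that principle commonly use Ekeland's principle [2], or needle variations followed by convex separation and Brouwer's theorem (see the discussion in [5]). The simplified proofs of Korytowski [11] and of Dmitruk and Osmolovskii [5] apply a finite-dimensional multiplier rule to packets of needles. The proof in [5] is written for piecewise continuous controls, and [5, Remark 4] explains the obstacle for measurable ones.

The proof below uses none of these tools, and quotes no multiplier rule or maximum principle. Because the dynamics is linear, the effects on $x(T)$ of variations made on disjoint sets of times add up exactly. An error can therefore be corrected again and again on times not yet used, until nothing is left. This is Lemma 1. The multipliers of the complementarity constraint are then given by explicit formulas.

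Several ideas are borrowed. The alternative between a multiplier and a local covering property is the traditional scheme for the maximum principle [1, 5]. Variations on measurable sets are classical, as is the use of Lyapunov's convexity theorem for statements like Lemma 1; see [10]. The iteration that we use instead is modelled on the open mapping argument of Banach and Graves [6]. Deducing signs of multipliers from the Weierstrass condition follows [8]. The shift of the multipliers by $\zeta$ comes from [7], and the further shift by $r$ from [12].

Section 2.1 contains the definitions and the lemma. Section 2.2 proves the theorem of [12], with its compactness assumption weakened to finiteness of the cost. Section 2.3, which is not needed for that proof, gives conditions under which $\zeta$ can be taken constant. Section 3 concludes.

**Notation and definitions** An arc is an absolutely continuous function on $[0,T]$. Norms are Euclidean, $e_i$ is the $i$-th basis vector of $\mathbb R^m$, and $|I|$ is the Lebesgue measure of $I$. We write $0\le v\perp w\ge0$ when $v_i\ge0$, $w_i\ge0$ and $v_iw_i=0$ for all $i$.

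## 2 First-order necessary conditions for problem (1)(2)

### 2.1 Preliminaries

#### 2.1.1 Local minimizers and extremals

Let $S=\{(x,u,v):0\le v\perp Cx+Dv+Eu\ge0\}$.

**Definition 1.** *A triple $(x,u,v)$ is* admissible *if $x$ is an arc, $u$ and $v$ are measurable, and (2) holds, its first three lines almost everywhere. Let $0<R\le\infty$. An admissible triple $(x^*,u^*,v^*)$ is a* local minimizer of radius $R$ *if, for some $\varepsilon>0$, it minimizes $J$ among the admissible triples satisfying*

$$\max_t\|x-x^*\|\le\varepsilon,\qquad \int_0^T\|\dot x-\dot x^*\|\,dt\le\varepsilon,\qquad \|(u-u^*,v-v^*)\|\le R\ \text{ a.e.}$$

We put $w^*=Cx^*+Dv^*+Eu^*$. Given a scalar $\lambda_0$ and an arc $p$, the Hamiltonian along $x^*$ is

$$\mathcal H(t,u,v)=\langle p(t),Ax^*(t)+Bv+Fu\rangle+\lambda_0\left(x^*(t)^\intercal Qx^*(t)+u^\intercal Uu\right).$$

When $(\mu,\nu)$ is added to $(u^*(t),v^*(t))$, the Hamiltonian changes by

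$$\Delta(t,\mu,\nu)=\langle p(t),B\nu+F\mu\rangle+\lambda_0\,(2u^*(t)+\mu)^\intercal U\mu. \tag{3}$$

**Definition 2.** *An admissible triple $(x^*,u^*,v^*)$ is the projection of an* extremal *if there are a scalar $\lambda_0\le0$, an arc $p$ and measurable functions $\lambda^G,\lambda^H:[0,T]\to\mathbb R^m$ with the following properties.*

1. *Non-triviality: $(\lambda_0,p(t))\ne0$ for all $t$.*

2. *Transversality:*
$$\begin{pmatrix}p(0)\\-p(T)\end{pmatrix}\in\operatorname{im}\begin{pmatrix}M^\intercal\\N^\intercal\end{pmatrix}. \tag{4}$$

3. *Adjoint equations: almost everywhere, $\lambda_i^Gv_i^*=\lambda_i^Hw_i^*=0$ for all $i$, and*
$$\begin{aligned}\dot p&=-A^\intercal p-2\lambda_0Qx^*-C^\intercal\lambda^H,\\ 0&=F^\intercal p+2\lambda_0Uu^*+E^\intercal\lambda^H,\\ 0&=B^\intercal p+\lambda^G+D^\intercal\lambda^H.\end{aligned} \tag{5}$$

4. *Weierstrass condition: for almost every $t$,*
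$$(x^*(t),u,v)\in S,\quad \|(u-u^*(t),v-v^*(t))\|<R\ \implies\ \mathcal H(t,u,v)\le\mathcal H(t,u^*(t),v^*(t)). \tag{6}$$

*The extremal is* abnormal *if $\lambda_0=0$.*

These are the four conditions of [12, Proposition 3]. Requiring all four of an abnormal extremal can only weaken the hypothesis that there is none.

#### 2.1.2 An alternative for measurable functions

**Lemma 1.** *Let $\mathcal G$ be any family of measurable functions from $[0,T]$ to $\mathbb R^d$. At least one of the following holds.*

*(a) There is $\pi\in\mathbb R^d\setminus\{0\}$ such that each $g\in\mathcal G$ satisfies $\langle\pi,g(t)\rangle\le0$ for almost every $t$.*

*(b) There are $g_1,\dots,g_k\in\mathcal G$ and $\delta>0$ such that, for each $z\in\mathbb R^d$ with $\|z\|\le\delta^2/2$, one can find disjoint measurable sets $I_1,\dots,I_k\subset[0,T]$ with*

$$z=\sum_{j=1}^k\int_{I_j}g_j(t)\,dt,\qquad \sum_{j=1}^k|I_j|\le\frac{2\|z\|}{\delta}. \tag{7}$$

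*Proof.* Suppose that (a) fails, and let $\pi$ be a unit vector. Some $g\in\mathcal G$ has $\langle\pi,g\rangle>0$ on a set of positive measure. Hence, for a small $\eta\in(0,1)$, the set

$$\Omega=\{t:\langle\pi,g(t)\rangle\ge2\eta,\ \|g(t)\|\le1/\eta\}$$

has measure at least $\eta$. On $\Omega$ we have $\langle\pi',g\rangle\ge\eta$ whenever $\|\pi'-\pi\|<\eta^2$. Cover the unit sphere with finitely many of these balls, and let $\delta$ be the least of the corresponding numbers $\eta$. We obtain pairs $(g_j,\Omega_j)$, $1\le j\le k$, such that $|\Omega_j|\ge\delta$ and $\|g_j\|\le1/\delta$ on $\Omega_j$. Moreover, for every $y\in\mathbb R^d$ there is an index $j$ with $\langle y,g_j\rangle\ge\delta\|y\|$ on $\Omega_j$.

Let $\|z\|\le\delta^2/2$ and put $z_0=z$. Given $z_i$, let $j_i$ be such an index for $y=z_i$. Choose a set $Z_i\subset\Omega_{j_i}$ of measure $\delta^3\|z_i\|$, disjoint from $Z_0,\dots,Z_{i-1}$, and put $z_{i+1}=z_i-\int_{Z_i}g_{j_i}\,dt$. Then

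$$\|z_{i+1}\|^2\le\|z_i\|^2-2\delta\|z_i\|\,|Z_i|+\delta^{-2}|Z_i|^2=(1-\delta^4)\|z_i\|^2.$$

There is always room for $Z_i$. Indeed, the preceding steps give $\|z_l\|\le(1-\delta^4/2)^l\|z\|$ for $l\le i$, so the total measure required by steps $0,\dots,i$ is

$$\sum_{l=0}^{i}\delta^3\|z_l\|\le\frac{2\|z\|}{\delta}\le\delta\le|\Omega_{j_i}|.$$

Since $z_i\to0$, the sets $I_j=\bigcup_{i:\,j_i=j}Z_i$ satisfy (7). □

### 2.2 Derivation of the conditions

Suppose that $C=EK$ for a matrix $K$, as is the case when $E$ is invertible. The feedback $-K\xi$ then cancels the effect on $w$ of a displacement $\xi$ of the state:

$$(x,u,v)\in S\iff(x+\xi,\,u-K\xi,\,v)\in S. \tag{8}$$

Together with Lemma 1, this produces the adjoint arc.

**Proposition 1.** *Suppose that $C=EK$. Let $(x^*,u^*,v^*)$ be a local minimizer of radius $R$ with finite cost, and put $q=Qx^*-K^\intercal Uu^*$. Then there are $\lambda_0\le0$ and an arc $p$ satisfying non-triviality, (4), (6) and*

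$$\dot p=-(A-FK)^\intercal p-2\lambda_0q. \tag{9}$$

*Proof.* Since the cost is finite, $u^*$ is square integrable and $q$ is integrable. For $\pi=(\lambda_0,p_T)\in\mathbb R^{1+n}$, let $p$ be the solution of (9) with $p(T)=p_T$. Both $p$ and $\Delta$ depend linearly on $\pi$.

By a *variation* we mean a tuple $(\mu,\nu,a,b,s)$, with $\mu,\nu:[0,T]\to\mathbb R^m$ measurable, $a,b\in\mathbb R^n$ and $s\in\mathbb R$, such that

$$(x^*,u^*+\mu,v^*+\nu)\in S\ \text{ a.e.},\qquad \sup_t\|(\mu(t),\nu(t))\|<R,\qquad Ma+Nb=0,\qquad s\ge0.$$

Each variation defines a measurable function $g:[0,T]\to\mathbb R^{1+n}$ by

$$\langle\pi,g(t)\rangle=\Delta(t,\mu(t),\nu(t))+\langle p(0),a\rangle-\langle p(T),b\rangle+\lambda_0s\qquad\text{for all }\pi. \tag{10}$$

We apply Lemma 1 to the family of all these functions.

*Case (a) gives the conclusion.* Take the vector $\pi\ne0$ provided by (a). Non-triviality holds because (9) is homogeneous when $\lambda_0=0$. The variations with $\mu=\nu=0$ show that $\lambda_0\le0$, and that $(p(0),-p(T))$ is orthogonal to $\ker(M\ N)$. The latter is (4).

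By (8), the pairs $(u,v)$ with $(x^*(t),u,v)\in S$ are exactly the pairs $(\bar u-Kx^*(t),\bar v)$ with $(0,\bar u,\bar v)\in S$. Fix a countable dense subset of these $(\bar u,\bar v)$. For each of its points and each rational $\rho\in(0,R)$, consider the variation with $(a,b,s)=0$ and

$$(\mu(t),\nu(t))=(\bar u-Kx^*(t)-u^*(t),\ \bar v-v^*(t))$$

when this vector has norm at most $\rho$, and $(\mu(t),\nu(t))=0$ otherwise. Outside a single null set, all these variations satisfy $\Delta(t,\mu(t),\nu(t))\le0$. Density and the continuity of $\Delta(t,\cdot,\cdot)$ give (6).

*Case (b) contradicts minimality.* Let $(\mu_j,\nu_j,a_j,b_j,s_j)$ be a variation defining $g_j$. For small $\theta>0$, take the sets $I_j$ given by (7) for $z=(-\theta,0)$. Set $(\mu,\nu)=(\mu_j,\nu_j)$ on $I_j$ and $(\mu,\nu)=0$ elsewhere, and let $(a,b,s)=\sum_j|I_j|\,(a_j,b_j,s_j)$. This is again a variation. The $k$ variations do not depend on $\theta$, so there is $\rho<R$, independent of $\theta$, such that

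$$\sup_t\|(\mu,\nu)\|\le\rho,\qquad \|a\|+\int_0^T\|(\mu,\nu)\|\,dt=O(\theta).$$

Let $\xi$ solve $\dot\xi=(A-FK)\xi+B\nu+F\mu$ with $\xi(0)=a$. By variation of constants, $\max_t\|\xi\|$ and $\int_0^T\|\dot\xi\|\,dt$ are $O(\theta)$. The triple

$$(x,u,v)=(x^*+\xi,\ u^*+\mu-K\xi,\ v^*+\nu)$$

satisfies the differential equation in (2), and lies in $S$ almost everywhere by (8). For small $\theta$ it satisfies the three bounds of Definition 1. Expanding the squares gives

$$J(x,u,v)-J(x^*,u^*,v^*)=\ell+\int_0^T\left(\xi^\intercal(Q+K^\intercal UK)\xi-2\mu^\intercal UK\xi\right)dt=\ell+O(\theta^2), \tag{11}$$

where $\ell=\int_0^T\left(2\langle q,\xi\rangle+(2u^*+\mu)^\intercal U\mu\right)dt$.

It remains to compute $\xi(T)$ and $\ell$. For every $\pi$, equation (9) gives $\frac{d}{dt}\langle p,\xi\rangle=\langle p,B\nu+F\mu\rangle-2\lambda_0\langle q,\xi\rangle$. Hence, by (3),

$$\int_0^T\Delta(t,\mu,\nu)\,dt=\langle p_T,\xi(T)\rangle-\langle p(0),a\rangle+\lambda_0\ell.$$

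Taking the inner product of the equality in (7) with $\pi$ and using (10), we get

$$-\theta\lambda_0=\langle p_T,\xi(T)-b\rangle+\lambda_0(\ell+s)\qquad\text{for all }(\lambda_0,p_T)\in\mathbb R^{1+n}.$$

Thus $\xi(T)=b$ and $\ell=-\theta-s\le-\theta$. Since $Ma+Nb=0$, the triple $(x,u,v)$ is admissible. By (11), its cost is less than $J(x^*,u^*,v^*)$ for small $\theta$, a contradiction. □

The rest of the argument is pointwise in $t$. When $E$ is invertible, the last two equations of (5) determine the multipliers, and (6) determines their signs.

**Proposition 2.** *Suppose that $E$ is invertible. Every local minimizer of radius $R$ with finite cost is the projection of an extremal such that, almost everywhere and for all $i$,*

$$w_i^*=0\implies\lambda_i^G\ge0,\qquad v_i^*=0\implies\lambda_i^H\ge0. \tag{12}$$

*Proof.* Take $(\lambda_0,p)$ from Proposition 1 with $K=E^{-1}C$, and define the measurable functions

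$$\lambda^H=-(E^\intercal)^{-1}(F^\intercal p+2\lambda_0Uu^*),\qquad \lambda^G=-B^\intercal p-D^\intercal\lambda^H. \tag{13}$$

Equations (9) and (13) together are (5). Let $\omega=D\nu+E\mu$ denote the increment of $w$. Then (3) becomes

$$\Delta(t,\mu,\nu)=-\langle\lambda^G,\nu\rangle-\langle\lambda^H,\omega\rangle+\lambda_0\,\mu^\intercal U\mu. \tag{14}$$

Any pair $(\nu,\omega)$ can be prescribed, by taking $\mu=E^{-1}(\omega-D\nu)$.

Fix a time at which (6) and $0\le v^*\perp w^*\ge0$ hold. If $w_i^*=0$, the choice $(\nu,\omega)=(\sigma e_i,0)$ preserves complementarity for $\sigma>0$. For small $\sigma$, (6) and (14) give $-\sigma\lambda_i^G+O(\sigma^2)\le0$, so $\lambda_i^G\ge0$. If $v_i^*>0$, then $w_i^*=0$ and small $\sigma$ of either sign is allowed, so $\lambda_i^G=0$. In the same way, the choice $(\nu,\omega)=(0,\sigma e_i)$ gives $\lambda_i^H\ge0$ if $v_i^*=0$, and $\lambda_i^H=0$ if $w_i^*>0$. □

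A shift of the multipliers now yields the theorem of [12].

**Theorem 1.** *Let $(x^*,u^*,v^*)$ be a local minimizer of radius $R$ for (1)(2), with finite cost. Assume that $E$ is invertible and that no abnormal extremal projects onto $(x^*,u^*,v^*)$. Then there are an arc $p:[0,T]\to\mathbb R^n$ and measurable functions $\beta:[0,T]\to\mathbb R^m$, $\zeta:[0,T]\to\mathbb R$ with the following properties.*

1. *The transversality condition (4) holds.*

2. *For every $r>0$, with $\tilde\beta=\beta+rv^*$, one has almost everywhere*
$$u^*=U^{-1}\left(F^\intercal p+E^\intercal\tilde\beta-(\zeta+r)E^\intercal v^*\right), \tag{15}$$
$$\begin{pmatrix}\dot x^*\\\dot p\end{pmatrix}=\begin{pmatrix}A&FU^{-1}F^\intercal\\Q&-A^\intercal\end{pmatrix}\begin{pmatrix}x^*\\p\end{pmatrix}+\begin{pmatrix}FU^{-1}E^\intercal&B-(\zeta+r)FU^{-1}E^\intercal\\-C^\intercal&(\zeta+r)C^\intercal\end{pmatrix}\begin{pmatrix}\tilde\beta\\v^*\end{pmatrix}, \tag{16}$$
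$$0\le\begin{pmatrix}\tilde\beta\\v^*\end{pmatrix}\perp\mathcal D\begin{pmatrix}\tilde\beta\\v^*\end{pmatrix}+\mathcal C\begin{pmatrix}x^*\\p\end{pmatrix}\ge0,\qquad\tilde\beta\ge rv^*, \tag{17}$$
*where*
$$\mathcal D=\begin{pmatrix}EU^{-1}E^\intercal&D-(\zeta+r)EU^{-1}E^\intercal\\ \zeta EU^{-1}E^\intercal-D^\intercal&\zeta D+(\zeta+r)(D^\intercal-\zeta EU^{-1}E^\intercal)\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}C&EU^{-1}F^\intercal\\ \zeta C&\zeta EU^{-1}F^\intercal-B^\intercal\end{pmatrix}.$$

3. *The Weierstrass condition (6) holds with radius $R$ and $\lambda_0=-\frac12$.*

*Proof.* The extremal of Proposition 2 is not abnormal. Multiplying $(\lambda_0,p,\lambda^G,\lambda^H)$ by a positive constant, we may take $\lambda_0=-\frac12$. This gives items 1 and 3. The function

$$\zeta_0=\max\Big(\{0\}\cup\{-\lambda_i^G/w_i^*:w_i^*>0\}\cup\{-\lambda_i^H/v_i^*:v_i^*>0\}\Big) \tag{18}$$

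is finite and measurable. Take any measurable $\zeta$ with $\zeta\ge\zeta_0$ almost everywhere, and put

$$\alpha=\lambda^G+\zeta w^*,\qquad\beta=\lambda^H+\zeta v^*.$$

By (12) and (18), $\alpha\ge0$ and $\beta\ge0$. Since $\lambda_i^Gv_i^*=\lambda_i^Hw_i^*=v_i^*w_i^*=0$, it follows that

$$0\le\begin{pmatrix}\tilde\beta\\v^*\end{pmatrix}\perp\begin{pmatrix}w^*\\\alpha\end{pmatrix}\ge0,\qquad\tilde\beta\ge rv^*. \tag{19}$$

Now substitute $\lambda^H=\tilde\beta-(\zeta+r)v^*$ in (5). The second equation becomes (15). The state equation, (15) and the first equation give (16). Finally, (15) and the third equation give

$$\begin{aligned}w^*&=Cx^*+Dv^*+EU^{-1}\left(F^\intercal p+E^\intercal\tilde\beta-(\zeta+r)E^\intercal v^*\right),\\ \alpha&=\zeta w^*-B^\intercal p-D^\intercal\tilde\beta+(\zeta+r)D^\intercal v^*.\end{aligned}$$

These are the two block rows of $\mathcal D\binom{\tilde\beta}{v^*}+\mathcal C\binom{x^*}{p}$, so (19) is (17). □

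**Remark.** *Theorem 1 contains [12, Theorem 2].*

- *That theorem assumes that, for some $\varepsilon>0$, the set*
$$\{(t,x,u,v)\in[0,T]\times S:\ \|x-x^*(t)\|\le\varepsilon,\ \|(u-u^*(t),v-v^*(t))\|\le R\}$$
*has compact closure. This set contains $(t,x^*(t),u^*(t),v^*(t))$ for almost every $t$. So $u^*$ is essentially bounded, and the cost is finite.*
- *The function $\tilde\beta=\beta+rv^*$ depends on $r$, exactly as in its definition in [12]. The functions $p$, $\beta$ and $\zeta$ do not.*

### 2.3 A constant multiplier

The coefficients of (16)(17) depend on time through $\zeta$. It is observed in [12], after Proposition 4, that a constant can be used if $\zeta$ is bounded above. One more use of (14) provides such a bound, in particular under the assumptions of [12, Theorem 2]. Put

$$h_i=E^{-1}(e_i+De_i),\qquad\kappa=\tfrac12\max_i\,h_i^\intercal Uh_i.$$

**Corollary 1.** *Let the assumptions of Theorem 1 hold. If $u^*$ is essentially bounded, then $\zeta$ may be any sufficiently large constant. If $R=\infty$, one may take $\zeta=\kappa$, whether or not $u^*$ is bounded.*

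*Proof.* It suffices to bound the ratios in (18). Fix a time as in the proof of Proposition 2, and an index $i$ with $\sigma=w_i^*-v_i^*\ne0$. The ratio in (18) with index $i$ equals $(\lambda_i^H-\lambda_i^G)/\sigma$.

Exchanging the values of $v_i^*$ and $w_i^*$ preserves complementarity. It corresponds to $(\nu,\omega)=(\sigma e_i,-\sigma e_i)$ and $\mu=-\sigma h_i$. Let $\sigma_0=R/\max_j\sqrt{1+\|h_j\|^2}$. If $|\sigma|<\sigma_0$, then (6) and (14) give

$$\sigma(\lambda_i^H-\lambda_i^G)\le\kappa\sigma^2,$$

so the ratio is at most $\kappa$. This settles the case $R=\infty$. If $|\sigma|\ge\sigma_0$, the ratio is at most $\|\lambda^H-\lambda^G\|/\sigma_0$. By (13), this is essentially bounded when $u^*$ is. □

## 3 Conclusion

For $E$ invertible and in the absence of abnormal extremals, the first-order conditions of [12] hold at every local minimizer of finite cost. They follow from the feedback (8), Lemma 1 and direct computation. When the optimal control is bounded, they can be written with constant coefficients. The argument uses the linearity of the dynamics and of the boundary condition, and it is not a proof of the general results of [8]. Proposition 1 needs only $\operatorname{im}C\subseteq\operatorname{im}E$, but we make no claim about the complementarity form (17) when $E$ is singular.
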